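# ROCKAFELLAR'S THEOREM FOR θ-CONVEX FUNCTIONS AND BREGMAN KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** László asked for conditions on a symmetric function θ under which Rockafellar's theorem extends to θ-convex functions and maximal cyclically θ-monotone operators. We solve this problem for the θ-subdifferential on any real Banach space, assuming that θ is separately lower semicontinuous, or jointly continuous if the dimension is one. The theorem extends if and only if $\theta(x,y)\|x-y\|$ is a continuous quadratic form in $x-y$. For nonsymmetric θ, assumed separately continuous (jointly in dimension one), it extends exactly for Bregman kernels. In dimension at least two, the remaining cases cannot be repaired by replacing θ-convexity with any other Jensen inequality with an error term. We give applications to Hilbert spaces and to first order interpolation.

2020 *Mathematics Subject Classification*: 47H05, 26B25, 49J52, 46C15.

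*Key words and phrases*: Cyclically monotone operator, Generalized convex function, Subdifferential, Bregman distance.

## 1. INTRODUCTION

Rockafellar's theorem [12] identifies the maximal cyclically monotone operators on a Banach space with the subdifferentials of proper, lower semicontinuous, convex functions. Many variants of convexity arise by inserting an error term into Jensen's inequality, among them strong convexity, uniform convexity, ε-convexity and γ-paraconvexity. László [7] treated such notions, and their monotone counterparts, by means of a single function θ. In [7, Section 7] he introduced the θ-subdifferential and cyclic θ-monotonicity, and asked for conditions on θ under which Rockafellar's theorem remains true.

In this paper we give a necessary and sufficient condition, under the regularity assumptions stated below. The theorem survives only when the error term can be removed by subtracting one fixed function from all functions under consideration. We understand the subdifferential in László's question to be the θ-subdifferential.

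Let $X\ne\{0\}$ be a real Banach space and $D\subseteq X$ a nonempty open convex set; the question in [7] concerns $D=X$. Functions map $D$ into $\mathbb R\cup\{+\infty\}$, and a function given on a subset of $D$ is extended by $+\infty$. We write lsc for lower semicontinuous on $D$. Operators are identified with their graphs in $D\times X^*$. For $\theta:D\times D\to\mathbb R$, not necessarily symmetric, put
$$k(x,y)=k_x(y)=\theta(x,y)\|x-y\|.$$
We assume throughout that

**(H)** $k$ is separately continuous, or $k$ is symmetric and separately lsc.

The second alternative holds if θ is symmetric and every $\theta(\cdot,y)$ is lsc, as in [7, Theorems 6.2 and 6.3].

A *triple* $(a,z,b)$ consists of distinct points $a,b\in D$ and a point $z=(1-t)a+tb$, $0<t<1$. For a real valued φ we write
$$J_{a,z,b}\,\varphi=(1-t)\varphi(a)+t\varphi(b)-\varphi(z).$$
Any real function $E$ on the set of triples defines a notion of convexity through
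$$f(z)\le(1-t)f(a)+tf(b)-E(a,z,b)\quad\text{for all triples}.\tag{1}$$

**Definition 1.1** (see [7]). A function $f$ is *θ-convex* if it satisfies (1) with
$$E(a,z,b)=J_{a,z,b}\,k_z=(1-t)k(z,a)+tk(z,b).$$
Its *θ-subdifferential* is empty outside $\operatorname{dom}f$, and for $x\in\operatorname{dom}f$ it is
$$\partial_\theta f(x)=\{u\in X^*: f(y)\ge f(x)+\langle u,y-x\rangle+k(x,y)\text{ for all }y\in D\}.$$
An operator $T$ is *cyclically θ-monotone* if
$$\sum_{i=0}^n\big(\langle u_i,x_{i+1}-x_i\rangle+k(x_i,x_{i+1})\big)\le0\tag{2}$$
whenever $(x_i,u_i)\in T$ and $x_{n+1}=x_0$. We call it *maximal* if, in addition, it has no proper cyclically θ-monotone extension in $D\times X^*$.

If $\theta=0$ these are the classical notions. If $\theta=C\|x-y\|$ with $C>0$ we get strong convexity, and if $\theta=-\varepsilon/2$ we get ε-convexity. The choice $E=t(1-t)k(a,b)$ in (1) gives the weak θ-convexity of [7], which includes γ-paraconvexity.

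**Definition 1.2.** We call $k$ a *Bregman kernel* if there are a continuous function $h:D\to\mathbb R$ and a map $P:D\to X^*$ such that
$$k(x,y)=h(y)-h(x)-\langle P(x),y-x\rangle\quad\text{for all }x,y\in D.$$

Here $h$ need not be convex or differentiable. For such a kernel, θ-convexity of $f$ means convexity of $f-h$, as in the relative strong convexity of [8].

We consider three forms of Rockafellar's theorem. The first is the one asked for in [7].

**(R1)** A proper lsc function $f$ is θ-convex if and only if $\partial_\theta f$ is maximal.

**(R2)** The maximal operators are exactly the θ-subdifferentials of proper lsc θ-convex functions.

**(R3)** There is some $E$ such that a proper lsc function $f$ satisfies (1) if and only if $\partial_\theta f$ is maximal.

Our main result, Theorem 4.3, says that under (H) and for $\dim X\ge2$ *each of these statements holds if and only if $k$ is a Bregman kernel*. For symmetric θ this means that $k$ is a continuous quadratic form in $x-y$. In dimension one the same criterion holds for (R1) and (R2) when θ is continuous, but it fails for (R3).

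Earlier work gives positive results of a weaker type. Rolewicz [13] constructed potentials of cyclically monotone multifunctions with an arbitrary error term. Makó, Nikodem and Páles [9] obtained strongly convex potentials with a prescribed modulus, for operators having nonempty values everywhere. Daniilidis, Georgiev and Penot [5] proved a Rockafellar theorem for cyclically submonotone operators and locally Lipschitz functions, where no modulus is fixed in advance. Condition (4) below is the two-point case of Ciosmak's martingale triangle inequality [4], which he used to extend functions satisfying Jensen inequalities with error terms. On the negative side, Rubbens and Hendrickx [14] found finite data which satisfy the usual inequalities for uniformly convex or Hölder smooth functions and cannot be interpolated. We know of no earlier classification of the error terms for which Rockafellar's theorem holds.

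The plan is the following. Section 2 contains the sufficiency part and a test for nonmaximality. In Section 3 we decide when θ-convex potentials exist. The main theorem is proved in Section 4. Section 5 treats continuous θ, including dimension one, and Section 6 contains applications.

## 2. ON SOME PROPERTIES OF θ-SUBDIFFERENTIALS

In this section we collect the tools that are valid in every dimension. We separate Rockafellar's theorem into a maximality property and an integration property.

**(M)** For every proper lsc θ-convex $f$, the operator $\partial_\theta f$ is maximal.

**(I)** Every nonempty cyclically θ-monotone operator is contained in $\partial_\theta f$ for some proper lsc θ-convex $f$.

The first lemma is Rockafellar's construction, see [12, 13].

**Lemma 2.1.** *Every θ-subdifferential is cyclically θ-monotone. Every cyclically θ-monotone operator has a maximal extension. Every maximal operator equals $\partial_\theta f$ for a proper lsc $f$ which is a supremum of functions $k_x+A$, with $A$ continuous and affine. Consequently (R1) implies (R2), and (R2) implies (M) and (I).*

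*Proof.* The first assertion follows by adding subgradient inequalities, and the second from Zorn's lemma. A maximal $T$ is nonempty, since singletons satisfy (2). Fix $(x_0,u_0)\in T$, and let $f(y)$ be the supremum of the sums in (2) over all chains in $T$ starting at $(x_0,u_0)$, with $x_{n+1}=y$. Then $f$ has the stated form, is lsc by (H), and $f(x_0)=0$. Appending $(x,u)\in T$ to a chain gives
$$f(y)\ge f(x)+\langle u,y-x\rangle+k(x,y).$$
Taking $y=x_0$ shows that $f(x)$ is finite. Hence $T\subseteq\partial_\theta f$, and equality follows from maximality. ■

We recall two facts about a proper lsc convex function $g$ on $X$.

- If an open convex set $U$ meets $\operatorname{dom}\partial g$, then the restriction of $\partial g$ to $U$ has no proper monotone extension in $U\times X^*$. See [6], and [12] for $U=X$.
- Every $x\in\operatorname{dom}g$ is the limit of points $x_n\in\operatorname{dom}\partial g$ with $g(x_n)\to g(x)$. This is a consequence of the Brøndsted–Rockafellar theorem [3].

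**Proposition 2.2.** *If $k$ is a Bregman kernel, then (R1) holds.*

*Proof.* Put $g=f-h$. Then $f$ is θ-convex if and only if $g$ is convex, and $\partial_\theta f=\partial_0g+P$. Moreover, $T$ is cyclically θ-monotone if and only if $T-P$ is cyclically monotone. So we may suppose that $\theta=0$.

Let $g$ be proper and lsc on $D$, and let $\hat g$ be the supremum on $X$ of the continuous affine functions lying below $g$ on $D$. If $u\in\partial_0g(x)$, then $\hat g(x)=g(x)$ and $u\in\partial\hat g(x)$.

Suppose that $g$ is convex. The lsc hull on $X$ of its extension by $+\infty$ is convex and equals $g$ on the open set $D$. This hull is therefore proper and equals $\hat g$. Thus $\partial_0g=\partial\hat g|_D$, which is maximal by the two facts above.

Conversely, let $\partial_0g$ be maximal. Then it is nonempty, $\hat g$ is proper, and $\partial_0g=\partial\hat g|_D$. Hence $g=\hat g$ on $D\cap\operatorname{dom}\partial\hat g$. The second fact and lower semicontinuity give $g\le\hat g$ on $D$. So $g=\hat g|_D$ is convex. ■

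The next lemma is used to recognize Bregman kernels. For smooth Bregman distances its symmetric part is well known, see [2].

**Lemma 2.3.** *The function $k$ is a Bregman kernel if and only if $k_x-k_z$ is affine on $D$ for all $x,z\in D$. If $k$ is symmetric, this happens if and only if $k(x,y)=Q(x-y)$ for a continuous quadratic form $Q$ on $X$.*

*Proof.* Bregman kernels have affine differences, and $Q(x-y)$ is a Bregman kernel with $h=Q$, $P=Q'$.

Suppose that the differences are affine, fix $o\in D$ and put $h=k_o$. By Baire's theorem the real valued lsc functions $k_x$ and $h$ have a common point of continuity. So the affine function $k_x-h$ is continuous. Its value at $x$ is $-h(x)$, which gives the formula in Definition 1.2. If $k$ is separately continuous, then $h$ is continuous.

If $k$ is symmetric, consider $\beta(x,y)=h(x)+h(y)-k(x,y)$. It is symmetric, is continuous and affine in each variable, and vanishes for $y=o$. Hence $\beta(x,y)=2B(x-o,y-o)$ for a symmetric, separately continuous bilinear form $B$ on $X$. By the uniform boundedness principle $B$ is continuous. Put $Q(v)=B(v,v)$. Taking $y=x$ gives $h(x)=Q(x-o)$. Thus $h$ is continuous and $k(x,y)=Q(x-y)$. ■

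We shall often work on a line ℓ meeting $D$. We then identify $\ell\cap D$ with an open interval $I$, using a unit direction vector $v$. If $\operatorname{dom}f\subseteq I$, the relation $u\in\partial_\theta f(x)$ depends only on $p=\langle u,v\rangle$, and every real $p$ comes from some $u\in X^*$. We call $p$ a *slope* of $f$ at $x$ if this relation holds, that is, if
$$S_f(x,p,z):=f(z)-f(x)-p(z-x)-k(x,z)\ge0\quad\text{for all }z\in I.$$
If $f$ is θ-convex and $x$ is interior to the interval $\operatorname{dom}f$, then the slopes at $x$ form a nonempty compact interval. Indeed, θ-convexity says that each quotient $(f(z)-f(x)-k(x,z))/(z-x)$ with $z<x$ is at most each such quotient with $z>x$.

The following test shows that a θ-subdifferential is not maximal when the function can be lowered without losing any slope.

**Lemma 2.4.** *Let $f$ be θ-convex with $\operatorname{dom}f=[a,b]\subset I$. Let $W:[a,b]\to[0,\infty)$ be continuous and not identically zero, with $W(a)=W(b)=0$. Suppose that*
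$$W(z)-W(x)\le S_f(x,p,z)\tag{3}$$
*for all $x,z\in[a,b]$ and all slopes $p$ of $f$ at $x$. Then $\partial_\theta f$ is not maximal.*

*Proof.* Put $g=f-W$ on $[a,b]$. By (3), $\partial_\theta f\subseteq\partial_\theta g$. For small $\varepsilon>0$ the function $W(z)+\varepsilon z$ attains its maximum at some $x\in(a,b)$. Let $p$ be the largest slope of $f$ at $x$. For $z\in(x,b]$ we have
$$g(z)-g(x)-k(x,z)\ge p(z-x)+W(x)-W(z)\ge(p+\varepsilon)(z-x).$$
For $z\in[a,x)$ the left side is at least $p(z-x)\ge(p+\varepsilon)(z-x)$, because $p$ is a slope of $g$. Hence $p+\varepsilon$ is a slope of $g$ at $x$ and not a slope of $f$. The inclusion is therefore strict. ■

## 3. θ-CONVEX POTENTIALS

In this section we characterize (I) in dimension at least two, and we reduce (R3) to (R1). Both results rest on operators supported on the vertices of a triangle.

**Lemma 3.1.** *Suppose that every nonempty cyclically θ-monotone operator is contained in $\partial_\theta f$ for some $f$ satisfying (1). If $(a,z,b)$ is a triple, and $x\in D$ lies off the line through $a,b$ or belongs to $\{a,b\}$, then $E(a,z,b)\le J_{a,z,b}\,k_x$.*

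*Proof.* The set $V=\{x,a,b\}$, of two or three points, is affinely independent. So for each $s\in V$ there is $u_s\in X^*$ with
$$\langle u_s,s'-s\rangle+k(s,s')=k_x(s')-k_x(s)\quad\text{for all }s'\in V,$$
and we may take $u_x=0$. All the sums (2) vanish for $T=\{(s,u_s):s\in V\}$. Choose $f$ satisfying (1) with $T\subseteq\partial_\theta f$, normalized by $f(x)=0$.

The inequalities $f(s')-f(s)\ge k_x(s')-k_x(s)$ hold for all $s,s'\in V$, so $f=k_x$ on $V$. Since $0\in\partial_\theta f(x)$, we also have $f(z)\ge k_x(z)$. The conclusion now follows from (1). ■

**Proposition 3.2.** *Consider the condition that every $k_x$ is θ-convex, that is,*
$$J_{a,z,b}(k_x-k_z)\ge0\quad\text{for all triples and all }x\in D.\tag{4}$$
*It implies (I), and it implies that $k(x,\cdot)$ and $k(\cdot,x)$ are continuous on every segment, for every $x\in D$. Conversely, if $\dim X\ge2$, then (I) implies (4).*

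*Proof.* Suprema and addition of affine functions preserve θ-convexity. Hence (4) implies (I) by Lemma 2.1.

If $k_x$ is θ-convex on a segment $[a,b]$, then
$$k_x(z)\le(1-t)\big(k_x(a)-k(z,a)\big)+t\big(k_x(b)-k(z,b)\big).$$
Since $k(\cdot,a)$ and $k(\cdot,b)$ are lsc, the upper limit of the right side as $t\downarrow0$ is at most $k_x(a)$. So the lsc function $k_x$ is continuous at $a$ along this segment. Under (4) this applies to all segments, and continuity in the first variable follows from (H).

Now assume (I) and $\dim X\ge2$. Lemma 3.1 proves (4) when $x$ is off the line through $a,b$ or $x\in\{a,b\}$, and the case $x=z$ is trivial. In the remaining case take $v$ not parallel to $b-a$, and for small $s>0$ put
$$a_s=a+stv,\qquad b_s=b-s(1-t)v.$$
Then $z=(1-t)a_s+tb_s$, and the line through $a_s,b_s$ misses $x$. Therefore
$$(1-t)(k_x-k_z)(a_s)+t(k_x-k_z)(b_s)\ge k_x(z).$$
The lines $a+\mathbb Rv$ and $b+\mathbb Rv$ also miss $x$. By the preceding paragraph, $k_x(a_s)\to k_x(a)$ and $k_x(b_s)\to k_x(b)$. Since $k_z$ is lsc, letting $s\downarrow0$ proves (4). ■

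**Example 3.3.** If $k=-d$ for a continuous pseudometric $d$, the triangle inequality says that $0\in\partial_\theta k_x(z)$ for all $x,z$. So (4) and (I) hold. This covers $\theta=-\varepsilon$, and shows that (I) alone does not force $k$ to be a Bregman kernel.

The next result shows that θ-convexity is the only candidate for the notion of convexity in (R3).

**Proposition 3.4.** *If $\dim X\ge2$, then (R3) implies (R1).*

*Proof.* Let $E$ be as in (R3), let $f$ be proper, lsc and satisfy (1), and take distinct $a,b\in\operatorname{dom}f$. The restriction $g$ of $f$ to $[a,b]$ is finite there, is lsc and satisfies (1). Hence $\partial_\theta g$ is maximal.

We claim that its domain is dense in $[a,b]$. Otherwise it misses an open subsegment of $(a,b)$. Changing $g$ to $+\infty$ there gives a proper lsc function $\tilde g$ with $\partial_\theta g\subseteq\partial_\theta\tilde g$. Then $\partial_\theta\tilde g$ is maximal, so $\tilde g$ satisfies (1). This is impossible, since $\operatorname{dom}\tilde g$ is not convex.

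At a point $z\in(a,b)\cap\operatorname{dom}\partial_\theta g$, averaging the subgradient inequalities at $a$ and $b$ gives
$$f(z)+(1-t)k(z,a)+tk(z,b)\le(1-t)f(a)+tf(b).$$
The left side is lsc in $z$, so the inequality holds for all $z\in(a,b)$. Thus every proper lsc function satisfying (1) is θ-convex.

By Lemma 2.1 and (R3), both (I) and the hypothesis of Lemma 3.1 now hold. Let $x\to z$ in Lemma 3.1, along a line not parallel to $b-a$. The continuity from Proposition 3.2 yields $E(a,z,b)\le J_{a,z,b}\,k_z$. Hence every θ-convex function satisfies (1), and (R1) follows. ■

## 4. MAXIMAL CYCLICALLY θ-MONOTONE OPERATORS

In this section we prove the main theorem. We first work on a single line, where we apply (M) to the largest θ-convex function vanishing at the ends of a segment.

**Proposition 4.1.** *Assume (4) and (M). If ℓ is a line and $a,b\in\ell\cap D$, then $k_a-k_b$ is affine on $\ell\cap D$.*

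*Proof.* We work on $I=\ell\cap D$. Write $x\sim z$ if $k_x-k_z$ is affine on $I$. This is an equivalence relation on $I$, and its classes are closed in $I$ by the continuity in Proposition 3.2. By (4), $k_x|_I$ has a slope at every $z\in I$. So there is an affine function $A_{x,z}$ such that
$$e_{x,z}:=k_x-k_z-A_{x,z}\ge0\ \text{ on }I,\qquad e_{x,z}(z)=0.$$
Suppose that $a<b$ and $a\not\sim b$.

*Step 1. The test function.* For $x,z\in[a,b]$ and $t=(z-a)/(b-a)$, put
$$\tau_x(z)=k(x,z)-(1-t)k(x,a)-tk(x,b),\qquad f(z)=\tau_z(z).$$
Then
$$f(z)-\tau_x(z)=(1-t)e_{x,z}(a)+te_{x,z}(b)\ge0.$$
Thus $f=\max_x\tau_x$ is θ-convex. It is also continuous on $[a,b]$.

We have $\tau_x(z)=f(x)+p_x(z-x)+k(x,z)$, where $p_x=(k(x,a)-k(x,b))/(b-a)$. Both $f$ and $\tau_x$ vanish at $a$ and $b$. Testing a slope $p$ of $f$ at $x$ against these endpoints gives $p\le p_x$ if $x<b$, and $p\ge p_x$ if $x>a$. In all cases $p(z-x)\le p_x(z-x)$ on $[a,b]$, whence
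$$S_f(x,p,z)\ge(1-t)e_{x,z}(a)+te_{x,z}(b).\tag{5}$$

*Step 2. Lowering the test function.* The classes of $a$ and $b$ are closed and disjoint, so some $m\in(a,b)$ belongs to neither. The nonnegative function $e_{m,a}$ vanishes at $a$ but not identically. Hence there are $a'<a<a''$ in $I$ such that the continuous function
$$N_a(x)=J_{a',a,a''}(k_x-k_a)$$
satisfies $N_a(m)>0$. Clearly $N_a(a)=0$. Since $e_{x,z}\ge0$,
$$N_a(z)-N_a(x)=-J_{a',a,a''}\,e_{x,z}\le e_{x,z}(a).$$
In the same way we obtain a continuous $N_b$ with $N_b(m)>0$, $N_b(b)=0$ and $N_b(z)-N_b(x)\le e_{x,z}(b)$.

Choose $0<\eta<\min\{N_a(m),N_b(m)\}$ and put $W_0=(\min\{N_a,N_b\}-\eta)_+$ on $[a,b]$. This function is positive at $m$ and vanishes near $a$ and $b$. So there is $\delta>0$ such that $\delta\le t\le1-\delta$ whenever $W_0(z)>0$. For such $z$, the function $W=\delta W_0$ satisfies
$$W(z)-W(x)\le\delta\max\{e_{x,z}(a),e_{x,z}(b)\}\le S_f(x,p,z)$$
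by (5). If $W_0(z)=0$, inequality (3) is trivial. By Lemma 2.4, $\partial_\theta f$ is not maximal, contrary to (M). ■

Next we pass from lines to the whole of $D$, without any differentiability assumption.

**Proposition 4.2.** *Assume (4). Suppose that $k_a-k_b$ is affine on $\ell\cap D$ whenever ℓ is a line and $a,b\in\ell\cap D$. Then $k$ is a Bregman kernel.*

*Proof.* By Lemma 2.3 we must show that $\varphi=k_x-k_z$ is affine for $x\ne z$, and we may suppose that $\dim X\ge2$. For a triple $(a,w,b)$ on a line through $z$, the hypotheses give
$$J_{a,w,b}\,\varphi=J_{a,w,b}(k_x-k_w)\ge0.$$
So φ is convex on every line through $z$. Interchanging $x$ and $z$ shows that it is concave on every line through $x$.

Let Π be a plane containing $x$ and $z$. Take affine coordinates $(r,s)$ on Π with $z=(0,0)$ and $x=(1,0)$. After subtracting an affine function, φ vanishes on the axis $s=0$. Put $\psi=\varphi/s$ on the rest of $\Pi\cap D$. By monotonicity of difference quotients, ψ is nondecreasing in $s$ along each nonhorizontal line through $z$, and nonincreasing in $s$ along each nonhorizontal line through $x$. These comparisons remain valid across the axis.

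Take $y,y'\in\Pi\cap D$ above the axis. Fix $\kappa>0$ with $(-\kappa,0)\in D$. For small $\eta>0$ define, in these coordinates,
$$y_1=x-\eta(y-x),\qquad y_2=-\kappa y_1.$$
Both points lie in $D$, with $y_1$ below the axis and $y_2$ above it. As $\eta\downarrow0$, the point $y_2$ tends to $(-\kappa,0)$, which is strictly separated from $x$ by the line through $z$ and $y'$. So for small η the segment $(x,y_2)$ meets this line at a point $y_3\in D$ with $0<s(y_3)<s(y_2)<s(y')$. Using lines through $x,z,x,z$ in turn, we get
$$\psi(y)\le\psi(y_1)\le\psi(y_2)\le\psi(y_3)\le\psi(y').$$
As $y,y'$ are arbitrary, ψ is constant above the axis, and it takes the same value at $y_1$. Replacing $s$ by $-s$ shows that it is constant below the axis as well. Hence φ is affine on $\Pi\cap D$.

Finally, let ℓ be any line meeting $D$, and take $w\in\ell\cap D$. Some plane contains ℓ and $x$, so $k_x-k_w$ is affine on $\ell\cap D$. The same holds for $k_z-k_w$, and therefore for φ. ■

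We can now state the main result.

**Theorem 4.3.** *Let $\dim X\ge2$ and assume (H). Then each of (R1), (R2), (R3) is equivalent to $k$ being a Bregman kernel. If θ is symmetric, each is equivalent to the existence of a continuous quadratic form $Q$ on $X$ such that*
$$\theta(x,y)\|x-y\|=Q(x-y)\quad\text{for all }x,y\in D.$$

*Proof.* Statement (R1) trivially implies (R3), and the converse is Proposition 3.4. A Bregman kernel satisfies (R1) by Proposition 2.2, and (R1) implies (R2) by Lemma 2.1. If (R2) holds, then so do (M) and (I). Proposition 3.2 gives (4), and Propositions 4.1 and 4.2 show that $k$ is a Bregman kernel. The last assertion follows from Lemma 2.3. ■

## 5. THE CASE OF A CONTINUOUS θ

In this section θ is jointly continuous. On the real line the triangles of Lemma 3.1 are not available, and we use an extremal argument instead.

Let $X=\mathbb R$, and let $f$ be θ-convex and finite on an interval. It is bounded above on compact subintervals by (1), and bounded below on them by any one subgradient inequality. Hence, in the interior of the interval, its slopes are locally bounded. Since θ is locally bounded, $f$ is locally Lipschitz there, and the slopes have closed graph there. If θ vanishes on the diagonal, the only slope at a point of differentiability is the derivative.

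Under (I), for any $a<b$ in $D$ there is a θ-convex function which is finite on $[a,b]$ and vanishes at $a$ and $b$. To obtain it, apply (I) to the two-point operator from the proof of Lemma 3.1 with $x=a$, and subtract an affine function.

**Proposition 5.1.** *If $X=\mathbb R$, θ is continuous, and (M) and (I) hold, then $\theta(x,x)=0$ for all $x\in D$.*

*Proof.* Suppose that $\theta(x_0,x_0)>0$. Then $\theta\ge\varepsilon>0$ on some square $[a,b]^2$. A finite θ-convex function on $[a,b]$ satisfies
$$f(z)\ge f(x)+p(z-x)+\varepsilon|z-x|$$
at each interior point $x$, for some $p$. It is therefore nowhere differentiable, although it is locally Lipschitz. This is a contradiction.

Suppose that $\theta(x_0,x_0)<0$. Property (M) is preserved by affine changes of variable and by multiplying $k$ by a positive constant. So we may assume that $[0,1]\subset D$ and
$$|x-y|\le-k(x,y)\le\tfrac54|x-y|\quad\text{on }[0,1]^2.$$
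The function $f(z)=2z(1-z)$ on $[0,1]$ is θ-convex, because
$$-J_{a,z,b}f=2(z-a)(b-z)\le\frac{2(z-a)(b-z)}{b-a}\le-J_{a,z,b}\,k_z$$
for $0\le a<z<b\le1$. Testing at the endpoints shows that a slope $p$ at $x$ satisfies $p\le\frac54-2x$ if $x<1$, and $p\ge\frac34-2x$ if $x>0$. Hence
$$S_f(x,p,z)\ge\begin{cases}(z-x)(\frac74-2z),&z>x,\\ (x-z)(2z-\frac14),&z<x.\end{cases}$$
For $z\in[\frac14,\frac34]$ both bounds are at least $\frac14|z-x|$. Thus $W(z)=\frac14(\frac14-|z-\frac12|)_+$ satisfies (3), and Lemma 2.4 contradicts (M). ■

When θ vanishes on the diagonal, the integration property alone is decisive, in contrast with Example 3.3.

**Theorem 5.2.** *Let $X$ have any dimension, and let θ be continuous with $\theta(x,x)=0$ for all $x\in D$. Then (I) holds if and only if $k$ is a Bregman kernel.*

*Proof.* Sufficiency follows from Proposition 2.2 and Lemma 2.1. Assume (I), and first let $X=\mathbb R$.

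Fix $a<b$ in $D$. Let $F=F_{a,b}$ be the supremum of all θ-convex functions $g:[a,b]\to\mathbb R$ with $g(a)\le0$ and $g(b)\le0$. Then $F$ is θ-convex, $F(a)=F(b)=0$, and
$$F(z)\le-(1-t)k(z,a)-tk(z,b).\tag{6}$$
We claim that at every point $x\in(a,b)$ where $F$ is differentiable,
$$F(x)+F'(x)(y-x)+k(x,y)=0\quad\text{for }y\in\{a,b\}.\tag{7}$$

By reflection it suffices to treat $y=b$. The left side is at most $F(b)=0$. Suppose that it is negative at $x_0$. The slopes of $F$ at $x$ tend to $F'(x_0)$ as $x\to x_0$. So there are $x_1\in(x_0,b)$ and $\varepsilon>0$ such that
$$F(x)+p(b-x)+k(x,b)\le-\varepsilon(b-x_0)\tag{8}$$
for all $x\in[x_0,x_1]$ and all slopes $p$ of $F$ at $x$. Define $f$ on $(a,x_1]\cup\{b\}$ by
$$f(x)=F(x)+\varepsilon(x-x_0)_+\ \text{ for }a<x\le x_1,\qquad f(b)=0.$$
If $p$ is a slope of $F$ at $x\in(a,x_0)$, it is also a slope of $f$. If $p$ is a slope of $F$ at $x\in[x_0,x_1]$, then $p+\varepsilon$ is a slope of $f$; the required inequality at $b$ is (8). Finally,
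$$q=\sup_{a<x\le x_1}\frac{k(b,x)-f(x)}{b-x}$$
is finite, because $F$ is bounded below on $[a,b]$. It is a slope of $f$ at $b$, and
$$\inf_{a<x\le x_1}\big(f(x)-q(x-b)-k(b,x)\big)=0.\tag{9}$$

By (I), $\partial_\theta f\subseteq\partial_\theta g$ for a proper lsc θ-convex $g$. This $g$ is finite on $(a,b]$. On $(a,x_1]$ the functions $f$ and $g$ are locally Lipschitz and have a common slope at every point, so $f'=g'$ almost everywhere. After adding a constant, $g=f$ on $(a,x_1]$. Lower semicontinuity and (6) give $g(a)\le0$. Since $q$ is a slope of $g$ at $b$, (9) gives $g(b)\le0$. Therefore $g\le F$ on $[a,b]$, whereas $g(x_1)>F(x_1)$. This proves (7).

Solving the two equations (7) shows that, almost everywhere, equality holds in (6) and
$$F'(x)=\frac{k(x,a)-k(x,b)}{b-a}.$$
Since $F$ is locally Lipschitz on $(a,b)$, it is of class $C^1$ there, it is continuous on $[a,b]$, and (7) holds for all $x\in(a,b)$.

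For fixed $y$, two solutions of the linear differential equation (7) differ by a multiple of $y-x$. Changing one endpoint at a time, we see that $F_{a',b'}-F_{a,b}$ is affine on $[a,b]$ whenever $a'\le a<b\le b'$. Exhausting $D$ by compact intervals and adding affine corrections, we obtain $h\in C^1(D)$ such that every $h-F_{a,b}$ is affine on $[a,b]$. As $F_{a,b}$ vanishes at $a$ and $b$, (7) becomes
$$k(x,y)=h(y)-h(x)-h'(x)(y-x).$$
Every pair $x\ne y$ occurs for a suitable choice of $a,b$. So $k$ is a Bregman kernel.

Now let $\dim X\ge2$. Property (I) passes to every line: extend the slopes to functionals on $X$, and restrict the resulting potential. By the case just proved, $k_a-k_b$ is affine on the line through $a$ and $b$. Proposition 3.2 gives (4), and Proposition 4.2 completes the proof. ■

Combining the last two results settles the remaining dimension.

**Theorem 5.3.** *Let $\dim X=1$ and let θ be continuous. Then each of (R1), (R2) is equivalent to $k$ being a Bregman kernel. For symmetric θ this means that $\theta(x,y)=C\|x-y\|$ for some $C\in\mathbb R$.*

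*Proof.* A Bregman kernel satisfies (R1), which implies (R2), which in turn implies (M) and (I). Now apply Proposition 5.1, Theorem 5.2 and Lemma 2.3. ■

The next example shows that (R3) cannot be added to Theorem 5.3. It uses the stability of monotonicity on the line, an idea that appears in Páles [11].

**Example 5.4.** Let $D=X=\mathbb R$ and $\theta=-1$. Then (R3) holds with $E=0$.

Indeed, for a proper lsc convex $g$ the sum rule gives
$$\partial_\theta g(x)=\partial(g+|\cdot-x|)(x)=\partial g(x)+[-1,1].$$
Suppose that $(x,p)$ can be added to this operator. Cycles of length two give $(p-q)(x-y)\ge-|x-y|$ for all $(y,q)\in\partial g$. So $(x,p)$ is monotonically related to $\partial(g+|\cdot-x|)$, and $p\in\partial_\theta g(x)$. Thus $\partial_\theta g$ is maximal.

Conversely, let $f$ be proper and lsc, with $T=\partial_\theta f$ maximal. For $(x,p),(y,q)\in T$ with $x<y$ we have $p\le q+2$. To $(y,q)\in T$ assign
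$$r=\sup\big(\{q-1\}\cup\{p-1:(x,p)\in T,\ x<y\}\big)\in[q-1,q+1].$$
The pairs $(y,r)$ form a monotone set, which lies in $\partial g$ for some proper lsc convex $g$. Hence $T\subseteq\partial g+[-1,1]$, and equality holds by maximality. For $r\in\partial g(x)$, the θ-subgradients $r\pm1$ of $f$ give $f(y)\ge f(x)+r(y-x)$ for all $y$. So $\partial_0f\supseteq\partial g$ is maximal cyclically monotone, and $f$ is convex by Proposition 2.2.

## 6. APPLICATIONS TO HILBERT SPACES AND INTERPOLATION

In this section we first apply Theorem 4.3 to functions θ which depend only on the distance.

**Corollary 6.1.** *Let $D=X$, $\dim X\ge2$ and $\theta(x,y)=\omega(\|x-y\|)$, where $r\mapsto r\omega(r)$ is lsc on $[0,\infty)$ and not identically zero. Each of (R1), (R2), (R3) holds if and only if the norm of $X$ comes from an inner product and $\omega(r)=Cr$ for all $r>0$ and some $C\neq0$.*

*Proof.* If $Q(v)=\|v\|\omega(\|v\|)$ is a quadratic form, homogeneity gives $Q(v)=\omega(1)\|v\|^2$, with $\omega(1)\ne0$. So the norm satisfies the parallelogram law. The converse is clear, and Theorem 4.3 applies. ■

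Thus, in dimension at least two, all three forms of Rockafellar's theorem fail for the functions θ that define ε-monotonicity and γ-paramonotonicity with $\gamma\ne2$ in [7]. For strong and relaxed monotonicity they hold exactly in Hilbert spaces. The latter statement should be compared with the characterization of inner product spaces through strongly convex functions by Nikodem and Páles [10].

For γ-paramonotonicity the integration property can still be recovered, at the price of a constant.

**Corollary 6.2.** *Let $D=X$, $\dim X\ge2$, $1<\gamma\le2$, $\theta=-\|x-y\|^{\gamma-1}$ and $K>0$. Every maximal cyclically θ-monotone operator is the θ-subdifferential of a proper lsc $K\theta$-convex function if and only if*
$$(1-t)\|a\|^\gamma+t\|b\|^\gamma-\|(1-t)a+tb\|^\gamma\le K\big((1-t)t^\gamma+t(1-t)^\gamma\big)\|a-b\|^\gamma$$
*for all $a,b\in X$ and $t\in(0,1)$.*

*Proof.* The inequality says that $k_0$, and hence every $k_x$, is $K\theta$-convex. It is sufficient by Lemma 2.1. It is necessary by Lemma 3.1 with $E=KJ_{a,z,b}\,k_z$ and $x=0$, the collinear case following by continuity. ■

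By Xu [15], this inequality holds for some $K$ exactly when $X$ is γ-uniformly smooth.

We turn to interpolation. Call a finite family $(x_i,r_i,u_i)\in D\times\mathbb R\times X^*$, with distinct $x_i$, *admissible* if
$$r_j\ge r_i+\langle u_i,x_j-x_i\rangle+k(x_i,x_j)\quad\text{for all }i,j.\tag{10}$$
Following [14], we say that (10) is *pointwise extensible* if every admissible family can be enlarged to an admissible family containing any prescribed new point of $D$. This is necessary for (10) to describe exactly the finite samples of the functions that satisfy it everywhere. Such exact descriptions are used in the worst case analysis of optimization methods.

**Corollary 6.3.** *Let θ be continuous and vanish on the diagonal. Then (10) is pointwise extensible if and only if $k$ is a Bregman kernel.*

*Proof.* For a Bregman kernel, passing to $r_i-h(x_i)$ and $u_i-P(x_i)$ reduces the problem to $k=0$. There the maximum of the affine functions determined by the data gives the extension.

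Conversely, fix $x\in D$. We show by induction on the size of a finite set $V\ni x$ that for each $z\in V$ there is $u\in X^*$ with
$$k_x(y)\ge k_x(z)+\langle u,y-z\rangle+k(z,y)\quad\text{for all }y\in V.$$
For $z=x$ take $u=0$. For $z\ne x$, the induction hypothesis makes the values of $k_x$ on $V\setminus\{z\}$ into an admissible family containing $(x,0,0)$. Enlarge it by $(z,r,u)$. Then $r\ge k_x(z)$ by (10), so this $u$ has the required property.

Taking $V=\{x,a,z,b\}$ gives (4), and hence (I). Now apply Theorem 5.2. ■

In particular, the failures found in [14] for the uniformly convex and Hölder smooth inequalities occur for every continuous θ that vanishes on the diagonal, except for those coming from relative convexity in the sense of [1, 8].

## 7. FINAL REMARKS AND COMMENTS

If θ is continuous and vanishes on the diagonal, then the θ-subdifferential of a θ-convex function is its Fréchet subdifferential. One inclusion holds because $k(x,y)=o(\|y-x\|)$, and the other follows by letting $t\downarrow0$ in (1). For these θ, the classification of (R2) is therefore the same with either subdifferential. We have not studied the variant of (R1) in which $\partial_\theta f$ is replaced by a local subdifferential for arbitrary lsc functions $f$.

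In dimension one our proof needs the joint continuity of θ. We do not know whether Theorem 5.3 remains true under (H) alone.
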